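\documentclass[letterpaper,twocolumn,aps,prl]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Elementary Proof of Dynamical Mean-Field Theory for Time-Discretized\\ and Lipschitz Dynamics on Sparse Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Metz used functional integrals to derive a self-consistent equation for the path-probability of one node in a nonlinear system on a sparse directed random network. We give a short and rigorous proof that needs neither functional integrals nor cavity messages. We solve the dynamics by Picard iteration and show, by counting edge swaps, that each sweep over a large network acts as one step of population dynamics. On a finite time grid, where the functional integrals are defined, this proves the equation for arbitrary measurable dynamics, any coupling distribution, additive Gaussian noise, and any joint degree distribution with finite mean. On a finite interval of continuous time, we prove it under a Lipschitz bound on the response of one node and a moment condition. Two examples show that the continuous-time statement cannot hold without hypotheses.
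\end{abstract}

\maketitle

\paragraph{Introduction.}

Neurons, species, infected individuals and oscillators are often described by variables $x_1(t),\dots,x_N(t)$ that obey
\begin{equation}
\dot x_i=-f(x_i)+\sum_{j=1}^N C_{ij}J_{ij}\,g(x_i,x_j)+\sigma\dot w_i .
\label{model}
\end{equation}
Here $C_{ij}\in\{0,1\}$ indicates an edge $j\to i$ of strength $J_{ij}$, the $w_i$ are independent Brownian motions, and $\sigma\ge0$. Table~\ref{tab} lists five standard choices of $f$ and $g$.

\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\hline
Model & $f(x)$ & $g(x,y)$ & $I$ & $\Lambda$ & $\kappa$\\
\hline
Ornstein-Uhlenbeck (OU) & $x$ & $y$ & $\mathbb R$ & 1 & 0\\
Neural network (NN) & $x$ & $\tanh y$ & $\mathbb R$ & 1 & 0\\
Epidemic (SIS) & $x$ & $(1-x)y$ & $[0,1]$ & 1 & 0\\
Lotka-Volterra (LV) & $x(x-1)$ & $xy$ & $[0,X]$ & $X$ & $X$\\
Kuramoto & 0 & $\sin(y-x)$ & $\mathbb R$ & 1 & $H$\\
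\hline
\end{tabular}
\caption{The models considered in \cite{Metz}. The last three columns, needed only in continuous time, give the state space and the constants in Eq.~(\ref{gron}). $H$ is the sum of $|J|$ over the edges entering a node.}
\label{tab}
\end{table}

Dynamical mean-field theory replaces Eq.~(\ref{model}), for $N\to\infty$, by a self-consistent problem for one variable. It is classical for dense networks \cite{SCS}, and Metz \cite{Metz} extended it to sparse directed ones. His derivation represents the dynamics and the degree constraints by Fourier integrals, introduces four functional order-parameters, and then solves and interprets their saddle-point equations. Metz and P\'erez Castillo \cite{MPC} recovered the result with the cavity method. They factorize the joint law of the neighbors of a node, as one may on a tree, and average the resulting messages over the ensemble. The error of the saddle point in one derivation, and of the factorization in the other, is left uncontrolled.

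For Ising spins, the corresponding equations have a longer history \cite{DGZ,Hatchett,Neri}. Derrida, Gardner and Zippelius \cite{DGZ} observed that after finitely many updates a spin depends on finitely many ancestors, which are almost always distinct. Rigorous work has developed this idea through local weak convergence. References~\cite{ORS,LRW} treat diffusions on undirected graphs, with interactions averaged over the neighbors. Closest to our argument is Ref.~\cite{FLO}, which obtains distributional fixed-point equations for real-valued Lipschitz recursions on directed graphs. It takes a coupling with a tree \cite{OC} as input, and it requires bounded values or an interaction matrix of bounded norm.

In this Letter we prove the equation of \cite{Metz} directly, including its extension to noise and correlated degrees. We apply the observation of \cite{DGZ} to the Picard iterates of Eq.~(\ref{model}), which are whole paths and yet have finitely many ancestors. The network enters through a single inequality, obtained by swapping two edges. On a time grid this is the entire proof, and it holds for every model of the form (\ref{model}). In continuous time, under a Lipschitz bound and a moment condition, the same inequality shows that the iteration converges uniformly in $N$.

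\paragraph{Sparse directed networks.}

The ensemble of \cite{Metz} gives equal weight to all matrices $C_{ij}\in\{0,1\}$ with zero diagonal, indegrees $K_i=\sum_jC_{ij}$ and outdegrees $L_i=\sum_jC_{ji}$. For each $N$ we fix any degree sequence that some such matrix realizes, and we write $M=\sum_iK_i=\sum_iL_i$. We require only that the degrees obey the law of large numbers,
\begin{equation}
\frac1N\sum_i\delta_{K_i,k}\,\delta_{L_i,\ell}\to p_{k,\ell},\qquad \frac MN\to c,
\label{deg}
\end{equation}
where $p_{k,\ell}$ is a probability distribution with $\sum kp_{k,\ell}=\sum\ell p_{k,\ell}=c\in(0,\infty)$. Random degrees are handled by conditioning on them. The indegree of a random node, and that of the source of a random edge, have the limiting distributions
\begin{equation}
p_{{\rm in},k}=\sum_\ell p_{k,\ell},\qquad p_{s,k}=\sum_\ell\frac{\ell\,p_{k,\ell}}{c}.
\end{equation}
The couplings have law $p_J$ and the initial values have law $p_0$. They are independent of one another, of the noise and of the network.

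\paragraph{Solution through iteration.}

Fix a time interval $[0,T]$, and collect the data of one node in $\omega=(k,J_1,\dots,J_k,x(0),w)$. Given input paths $y=(y_1,\dots,y_k)$, let $F(\omega;y)$ be the solution of
\begin{equation}
\dot x=-f(x)+\sum_{a=1}^kJ_a\,g(x,y_a)+\sigma\dot w .
\label{node}
\end{equation}
For a law $\cQ$ on paths, let $\Psi\cQ$ be the law of $F(\omega;y)$ when $k$ is drawn from $p_{\rm in}$ and the inputs are independent samples of $\cQ$, independent of $\omega$. Define $\Psi_s\cQ$ in the same way with $p_s$ in place of $p_{\rm in}$. These maps are steps of population dynamics with an infinite population. The result of \cite{Metz}, in the general form of its Supplemental Material, reads
\begin{equation}
\cP_s=\Psi_s\cP_s,\qquad \cP=\Psi\cP_s .
\label{main}
\end{equation}
If $p_{k,\ell}$ factorizes, then $p_s=p_{\rm in}$ and $\cP=\cP_s$. For $\sigma=0$ this gives Eq.~(7) of \cite{Metz},
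\begin{align*}
\cP[x]={}&\sum_kp_{{\rm in},k}\int\prod_{a=1}^kDy_a\,\cP[y_a]\,dJ_a\,p_J(J_a)\\
&\times\delta_F\Big[\dot x+f(x)-\sum_{a=1}^kJ_a\,g(x,y_a)\Big].
\end{align*}

These equations can be read in two ways. The functional integrals behind them are defined by causal discretization (see Sec.~2 of \cite{MPC}), and the algorithm of \cite{Metz} is also written on a time grid. In that reading, Eqs.~(\ref{model}) and (\ref{node}) stand for their Euler schemes with a fixed step, and we need no further hypothesis.

In continuous time we assume the following \emph{response condition}. There is a closed interval $I\ni0$ such that, for almost every $\omega$ and all continuous inputs with values in $I$, Eq.~(\ref{node}) has exactly one solution, which stays in $I$. Write $\|x\|_\lambda=\max_{t\le T}e^{-\lambda t}|x(t)|$. There are $\alpha>0$ and measurable $b_a(\omega)\ge0$ such that, for every $\lambda>0$,
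\begin{equation}
\|F(\omega;y)-F(\omega;z)\|_\lambda^\alpha\le\lambda^{-\alpha}\sum_ab_a(\omega)\|y_a-z_a\|_\lambda^\alpha .
\label{lip}
\end{equation}
Finally, $R(\omega)=1+\|F(\omega;0)\|_0^\alpha+\sum_ab_a(\omega)$ satisfies
\begin{equation}
\sup_N\frac1N\sum_i(1+L_i)\,\E R(\omega_i)<\infty ,
\label{mom}
\end{equation}
where $\omega_i$ denotes the data of node $i$. The condition involves only the degrees and the scalar equation (\ref{node}). It does not require weak couplings or a short time interval.

\begin{theorem}
Assume Eq.~(\ref{deg}), and let $N\to\infty$.

(a) On a finite time grid, let $f$ and $g$ be any measurable functions, and let $p_J$, $p_0$ and $\sigma$ be arbitrary. Then Eq.~(\ref{main}) has exactly one solution. The paths of any fixed number of nodes, chosen independently and uniformly, converge in law to independent samples of $\cP$. For every bounded measurable $\varphi$,
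\begin{equation}
\frac1N\sum_i\varphi(x_i)\to\int\varphi\,d\cP\quad\text{in probability.}
\label{lln}
\end{equation}

(b) In continuous time, assume the response condition. Then Eq.~(\ref{model}) has exactly one solution with values in $I$, and Eq.~(\ref{main}) has exactly one solution among laws on continuous $I$-valued paths with $\E\|x\|_0^\alpha<\infty$. Both limits in (a) hold, with $\varphi$ bounded and continuous. Equation~(\ref{lln}) also holds for $\varphi(x)=x(t)^n$ with any positive integer $n<\alpha$.
\end{theorem}

In both cases, the observables $N^{-1}\sum_i\E x_i(t)^n$ therefore tend to $\int x(t)^n\,d\cP$ whenever $x_i(t)^n$ at a random node is uniformly integrable. For $n=1,2$ these are the quantities $m(t)$ and $q(t)$ of \cite{Metz}.

The proof is given in full in the Supplemental Material. Equation~(\ref{model}) says that $x_i=F(\omega_i;(x_j)_{j\to i})$, and we solve it by the sweeps
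\begin{equation}
x_i^{(0)}=0,\qquad x_i^{(n+1)}=F\big(\omega_i;(x_j^{(n)})_{j\to i}\big).
\label{picard}
\end{equation}
To compute $x_i^{(n)}$ one follows finitely many edges backwards. Whatever has been seen before, the next edge leads to node $j$ with probability at most $(1+o(1))L_j/M$. Each edge thus supplies a fresh sample, and the law of $x^{(n)}$ at a random node tends to $\Psi\Psi_s^{n-1}\delta_0$. On a grid, the iteration is exact after finitely many sweeps. In continuous time, its error decays geometrically.

\paragraph{Application to the models.}

Part (a) applies to all of Table~\ref{tab}. For part (b), suppose that on $I$ the kernel $g(x,y)$ is $\Lambda$-Lipschitz in $y$, and that the drift in Eq.~(\ref{node}) has slope at most $\kappa(\omega)\ge0$ in $x$. The noise cancels in the difference $\Delta$ of two outputs, so Gronwall's inequality gives
\begin{equation}
|\Delta(t)|\le\Lambda e^{\kappa T}\sum_a|J_a|\int_0^t|y_a-z_a|\,dt' .
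\label{gron}
\end{equation}
The integral is at most $\lambda^{-1}e^{\lambda t}\|y_a-z_a\|_\lambda$. Hence Eq.~(\ref{lip}) holds with $b_a=(\Lambda e^{\kappa T}|J_a|)^\alpha$ if $\alpha\le1$. If $\alpha>1$, it holds by convexity with $b_a=(\Lambda e^{\kappa T})^\alpha H^{\alpha-1}|J_a|$, where $H=\sum_a|J_a|$.

The constants are listed in Table~\ref{tab}. For the SIS and LV models we take $\sigma=0$ and $x(0)\in I$. The interval $I$ is then invariant if $J\ge0$ for SIS, and if $\sum_a\max(J_a,0)\le1-1/X$ for LV. The latter allows competition of any strength. For the other three models the noise and the signs of the couplings are unrestricted, and
\begin{equation}
\|F(\omega;0)\|_0\le|x(0)|+TH+2\sigma\|w\|_0 .
\label{apriori}
\end{equation}

Suppose that $|J|$ and $|x(0)|$ have a finite moment of some positive order. In the first four models, $\E R(\omega_i)\le{\rm const}\,(1+K_i)$ for small $\alpha$, and Eq.~(\ref{mom}) follows from
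\begin{equation}
\sup_N\frac1N\sum_iK_iL_i<\infty .
\label{KL}
\end{equation}
Uncorrelated degrees, for which this average tends to $c^2$, thus need no moment beyond the mean. In particular, part (b) covers the NN model in all its phases, also with power-law degrees. For the Kuramoto model, a small $\alpha$ works if $\E e^{\theta|J|}$ and $\sup_NN^{-1}\sum_i(1+L_i)e^{\theta K_i}$ are finite for some $\theta>0$. This includes Gaussian couplings with Poisson or geometric degrees.

As for $m(t)$ and $q(t)$, the SIS and LV paths above are bounded. In the NN and Kuramoto models, Eq.~(\ref{apriori}) holds for all inputs. So $x_i(t)^n$ is uniformly integrable if $K_i^n$ is, and if $J$ and $x(0)$ have finite $n$th moments. For the OU model, the last statement of the theorem applies if $\E|J|^\alpha$, $\E|x(0)|^\alpha$ and $\sup_NN^{-1}\sum_i(1+L_i)K_i^\alpha$ are finite for some $\alpha>n$.

\paragraph{Conclusions.}

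We have obtained the path-probability equation of \cite{Metz} from Picard iteration and one counting inequality. The independence of the inputs of a node, which the cavity method takes from the tree, is proved here. On a finite time grid the result holds for every model and every degree distribution with finite mean. In continuous time it holds under the response condition.

Some hypothesis is unavoidable in continuous time. The Supplemental Material shows that the LV model with Gaussian couplings explodes with probability bounded away from zero, and that Eq.~(\ref{main}) for the SIS model can have two solutions when Eq.~(\ref{KL}) fails. We do not claim that the response condition is the weakest possible. Cases outside the conditions above, such as the Kuramoto model with power-law indegrees or the SIS and LV models with additive noise, are proved here only on a grid.

\clearpage
\onecolumngrid
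\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bf Supplemental Material}
\end{center}

\section{Introduction}

Section~\ref{sgrid} proves part (a) of the theorem, and Sec.~\ref{scont} proves part (b). Section~\ref{sex} contains the two counterexamples, which the proof does not use.

The tools are known ones. Lemma~\ref{swap} is an instance of the switching method \cite{McKay,GO}, and Lemma~\ref{sweep} is a version of the exploration argument in \cite{DGZ,FLO,OC}. The norm $\|\cdot\|_\lambda$ is Bielecki's \cite{Bielecki}, and the contraction of laws follows \cite{Sznitman,Rosler}. Lemma~\ref{walks} combines loop erasure \cite{Lawler} with the idea of discarding samples that contain heavy cycles \cite{BCCT}.

\section{The path-probability equation on a time grid}
\label{sgrid}

\subsection{Swapping two edges}

Give node $i$ a set of $K_i$ numbered input \emph{ports}. A \emph{wiring} assigns a source node to each port, so that node $j$ is used $L_j$ times and the ports of each node $i$ have distinct sources other than $i$. Every network corresponds to $\prod_iK_i!$ wirings, so we may take the wiring to be uniform. We attach the couplings to the ports. The data $\omega_i$ are then independent of one another and of the wiring.

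By Eq.~(\ref{deg}), the degrees of the source of a random edge have a law that tends pointwise, and hence in total variation, to $\ell p_{k,\ell}/c$. For its target the limit is $kp_{k,\ell}/c$. Nodes of large degree therefore carry a small fraction of the edges, uniformly in $N$. It follows that
\begin{equation}
\text{any set of $o(N)$ nodes meets only $o(N)$ edges.}
\label{ui}
\end{equation}
In particular, the largest degree is $o(N)$.

\begin{lemma}\label{swap}
There is a sequence $\eta_N\to0$ with the following property. Given the sources of at most $\sqrt N$ ports, any other port has source $j$ with probability at most $(1+\eta_N)L_j/M$.
\end{lemma}

\begin{proof}
Call this port $e$, and let it belong to node $i$. Let $\Omega$ be the set of wirings with the given sources, and let $\Omega_j$ be the subset in which $e$ has source $j$. Take a wiring in $\Omega_j$ and swap the source of $e$ with that of a port $e'$. The result lies in $\Omega$ unless $e'$ is one of the given ports, or its source is $i$ or an in-neighbor of $i$, or it belongs to $j$ or to an out-neighbor of $j$. By (\ref{ui}), these cases exclude $o(N)$ ports, uniformly. The new wiring and $e'$ determine the old wiring, and in the new wiring $e'$ is one of the $L_j$ ports with source $j$. Hence $|\Omega_j|\,(M-o(N))\le|\Omega|\,L_j$.
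\end{proof}

\subsection{Sweeps as steps of population dynamics}

The next lemma uses only the measurability of $F$, so it holds both on a grid and in continuous time.

\begin{lemma}\label{sweep}
Fix $n,r\ge1$ and set $\cP^{(n)}=\Psi\Psi_s^{n-1}\delta_0$. The joint law of $x^{(n)}$ at $r$ independent uniform nodes tends in total variation to that of $r$ independent samples of $\cP^{(n)}$. Consequently, $N^{-1}\sum_i\varphi(x_i^{(n)})\to\int\varphi\,d\cP^{(n)}$ in probability for every bounded measurable $\varphi$.
\end{lemma}

\begin{proof}
Evaluate Eq.~(\ref{picard}) recursively. A call for $x_i^{(n)}$ reads $\omega_i$ and then, port by port, looks up the source $j$ and calls for $x_j^{(n-1)}$. Compare this with an ideal recursion in which every call draws fresh data, with indegree from $p_{\rm in}$ in the $r$ initial calls and from $p_s$ in all others. By the definition of $\Psi$ and $\Psi_s$, the ideal recursion returns $r$ independent samples of $\cP^{(n)}$. It makes finitely many calls, since its depth and all its indegrees are finite.

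Fix $u$, and suppose that the true recursion has made fewer than $u$ calls, all to distinct nodes. The next node is either uniform or the source of a port not yet examined. In the second case its law is bounded by $(1+\eta_N)L_j/M$, by Lemma~\ref{swap}, and so lies within $\eta_N$ of the law $L_j/M$ in total variation. In both cases the node is new with probability $1-o(1)$, and its indegree has the ideal law up to $o(1)$. Given that indegree, the remaining data of a new node are independent of everything read so far. The two recursions can thus be coupled to agree during their first $u$ calls with probability $1-o(1)$. Let $N\to\infty$ and then $u\to\infty$.

The cases $r=1,2$ show that the mean of $N^{-1}\sum_i\varphi(x_i^{(n)})$ tends to $\int\varphi\,d\cP^{(n)}$ and that its variance tends to zero.
\end{proof}

\begin{proof}[Proof of part (a)]
Let the grid have $\tau$ points and step $\epsilon$. The output $F(\omega;y)$ is defined by
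\[
x(t+\epsilon)=x(t)+\epsilon\Big[-f(x(t))+\sum_aJ_a\,g(x(t),y_a(t))\Big]+\sigma\,[w(t+\epsilon)-w(t)] .
\]
Its first $n+1$ values depend only on $\omega$ and the first $n$ values of the inputs. By induction, $x^{(n)}$ agrees with $x$ at the first $n$ grid points, so $x^{(n)}=x$ for $n\ge\tau$. For the same reason, $\cP_s=\Psi_s^\tau\cQ$ does not depend on $\cQ$. It is therefore a fixed point of $\Psi_s$, and the only one. Now apply Lemma~\ref{sweep} with $n=\tau+1$.
\end{proof}

\section{The path-probability equation in continuous time}
\label{scont}

Assume the response condition, and write $R_i=R(\omega_i)$. By Eq.~(\ref{mom}), there is a constant $\rho$ such that, for large $N$,
\begin{equation}
\sum_i\E R_i\le\rho N,\qquad(1+\eta_N)\sum_j\frac{L_j}{M}\,\E R_j\le\rho .
\label{rho}
\end{equation}
Put $B_{ij}=b_a(\omega_i)$ if port $a$ of node $i$ has source $j$, and $B_{ij}=0$ if there is no edge $j\to i$. Iterating Eq.~(\ref{lip}) gives
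\begin{equation}
\|x_i^{(n+1)}-x_i^{(n)}\|_\lambda^\alpha\le\lambda^{-\alpha n}(B^nR)_i .
\label{incr}
\end{equation}
Since $\lambda$ is free, any exponential bound on the average of $B^nR$ will suffice.

\subsection{Counting walks}

\begin{lemma}\label{walks}
Fix $0<h\le1/(2\rho)$. With probability at least $1-8\rho h-o(1)$,
\[
G:=\sum_{n\ge0}h^n\sum_i(B^nR)_i\le N/h .
\]
\end{lemma}

\begin{proof}
Give a walk $i_0,\dots,i_n$ the weight $\prod_{r=1}^nhB_{i_{r-1}i_r}$. Then $G$ is the sum over all walks of the weight times $R_{i_n}$. Put $\nu=\lfloor\sqrt N\rfloor$. Let $S$ be the part of $G$ that comes from self-avoiding walks of fewer than $\nu$ steps. Let $Y$ be the total weight of two kinds of pieces: simple cycles of at most $\nu$ steps with a marked starting node, and self-avoiding walks of exactly $\nu$ steps.

Consider a walk not counted in $S$. If it revisits a node within its first $\nu$ steps, erase the first cycle that it closes. Otherwise, erase its first $\nu$ steps. What remains is a shorter walk with the same endpoint. Together with the erased piece it determines the original walk, because a cycle must be put back at the first visit to its marked node. The part $G_n$ of $G$ that comes from walks of at most $n$ steps therefore satisfies $G_n\le S+YG_n$. As $G_n$ is finite, $Y\le1/2$ implies $G\le2S$.

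The nodes of a self-avoiding walk or a simple cycle are distinct, so their data are independent. For $n\le\nu$ steps through specified ports, Lemma~\ref{swap} bounds the probability of the required sources by $\prod_{r=1}^n(1+\eta_N)L_{i_r}/M$. Sum over the ports, using $\sum_ab_a\le R$, and then over the nodes, using Eq.~(\ref{rho}). Self-avoiding walks of $n$ steps contribute at most $\rho N(\rho h)^n$ on average, with or without the factor $R_{i_n}\ge1$. Cycles of $n$ steps contribute at most $(\rho h)^n$. Thus
\[
\E S\le2\rho N,\qquad\E Y\le2\rho h+\rho N2^{-\nu}.
\]
By Markov's inequality, each of the events $2S>N/h$ and $Y>1/2$ has probability at most $4\rho h+o(1)$.
\end{proof}

\subsection{Convergence of the iteration}

\begin{proof}[Proof of part (b)]
We begin with the laws. On the set of laws of continuous $I$-valued paths with $\E\|x\|_0^\alpha<\infty$, let $D(\cQ,\cQ')$ be the infimum of $\E\|y-z\|_\lambda^\alpha$ over couplings of $\cQ$ and $\cQ'$. The Wasserstein metric $D^{\min(1,1/\alpha)}$ is complete, and convergence in it implies weak convergence \cite{Villani}. By Fatou's lemma and Eq.~(\ref{rho}), $\E R\le\rho$ whether the indegree is drawn from $p_{\rm in}$ or from $p_s$. In particular, $\Psi\delta_0$ and $\Psi_s\delta_0$ belong to this set of laws. Feeding independent copies of a coupled pair of inputs into Eq.~(\ref{lip}) gives
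\[
D(\Psi_s\cQ,\Psi_s\cQ')\le\rho\lambda^{-\alpha}D(\cQ,\cQ'),
\]
and likewise for $\Psi$. So both maps preserve the set, and $\Psi_s$ is a contraction once $\lambda^\alpha>\rho$. Hence Eq.~(\ref{main}) has exactly one solution in this set, and $\cP^{(n)}\to\cP$ weakly.

On a given finite network, Eq.~(\ref{lip}) makes the sweep a contraction in $\max_i\|x_i\|_\lambda$ for large $\lambda$. The norms $\|\cdot\|_\lambda$ are all equivalent, so $x^{(n)}$ converges in each of them to the unique $I$-valued solution $x$ of Eq.~(\ref{model}).

For a rate that is uniform in $N$, fix $h$ as in Lemma~\ref{walks} and choose $\lambda$ with $(2/\lambda)^\alpha=h/2$. Nonnegative numbers $u_0,u_1,\dots$ satisfy $(\sum_ru_r)^\alpha\le\sup_r(2^{r+1}u_r)^\alpha\le\sum_r(2^{r+1}u_r)^\alpha$. On the event of Lemma~\ref{walks}, Eq.~(\ref{incr}) therefore gives, for all $n\ge0$,
\begin{equation}
\frac1N\sum_i\|x_i-x_i^{(n)}\|_\lambda^\alpha
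\le\frac{2^\alpha}{N}\sum_{r\ge n}\Big(\frac h2\Big)^r\sum_i(B^rR)_i
\le\frac{2^{\alpha-n}}{h}.
\label{rate}
\end{equation}
Let $\varphi$ be bounded and Lipschitz. For each $\delta>0$ there is a constant $A$, depending only on $\varphi$, $\delta$ and $\lambda$, with $|\varphi(y)-\varphi(z)|\le\delta+A\|y-z\|_\lambda^\alpha$. By Eq.~(\ref{rate}) and Lemma~\ref{sweep}, with probability at least $1-8\rho h-o(1)$,
\[
\Big|\frac1N\sum_i\varphi(x_i)-\int\varphi\,d\cP^{(n)}\Big|\le2\delta+\frac{2^{\alpha-n}A}{h}.
\]
Let $N\to\infty$, then $n\to\infty$, and finally $\delta,h\to0$. The empirical law of the paths thus converges weakly to $\cP$ in probability, which is Eq.~(\ref{lln}).

Given the system, randomly chosen nodes yield independent samples of this empirical law. Their joint law therefore tends to a product of copies of $\cP$. Finally, Eq.~(\ref{rate}) with $n=0$ shows that $N^{-1}\sum_i\|x_i\|_0^\alpha$ is bounded in probability. Truncation then extends Eq.~(\ref{lln}) to moments of order less than $\alpha$.
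\end{proof}

\section{Why continuous time requires hypotheses}
\label{sex}

\subsection{Explosion in the Lotka-Volterra model}

Take $\sigma=0$, $x_i(0)=x_0>0$ and Gaussian couplings of positive variance. Place each edge independently with probability $c/N$. Conditioned on its degrees, this is the ensemble of the main text, with Poisson $p_{k,\ell}$.

Let $Z$ count the pairs of nodes that feed each other and have no other input. Then $\E Z\to c^2e^{-2c}/2$. Such pairs are disjoint, so $\E Z(Z-1)\le c^4/4$. Hence $\Pr(Z>0)\ge(\E Z)^2/\E Z^2$ stays bounded away from zero. With a fixed positive probability, both couplings of such a pair exceed $\Gamma=1+2/(Tx_0)$. The smaller of the two abundances then obeys $\dot u\ge(\Gamma-1)u^2$ almost everywhere, so the solution cannot be continued beyond $T/2$.

With probability bounded away from zero, Eq.~(\ref{model}) thus has no solution on $[0,T]$. For weak couplings this probability can be far too small to be seen in a simulation.

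\subsection{Two solutions for the SIS model}

Take $T=1$, $\sigma=0$, $J=1$, $x(0)=0$ and $p_{k,\ell}\propto\delta_{k,\ell}\,k^{-5/2}$ for $k\ge1$. The mean degree is finite and Eq.~(\ref{lip}) holds, but Eq.~(\ref{KL}) fails. There is $\gamma\in(0,1]$ with $\sum_{k\ge u}p_{s,k}\ge\gamma u^{-1/2}$ for all $u\ge1$.

One fixed point of $\Psi_s$ is $\delta_0$. To find another, run the ideal recursion of Lemma~\ref{sweep} to increasing depth on one random tree with indegrees drawn from $p_s$, starting from the constant path $1$. Since $F$ is increasing in its inputs, the iterates decrease. At each node they are equicontinuous, so they converge uniformly, and the law of the limit is a fixed point of $\Psi_s$.

Put $\beta=\gamma^2/80$. We claim that, for every $t\in(0,1]$, each iterate is at least $1/3$ throughout $[t,1]$ with probability at least $\beta t$. This holds for the constant path. Assume it for one iterate, and consider a node with $k\ge20/(\beta t^2)$. The number of its inputs that are at least $1/3$ on $[t/2,1]$ is binomial, with mean at least $10/t$. By Chebyshev's inequality, it is at least $5/t$ with probability at least $1/2$. In that case, after time $t/2$ and whenever $x\le1/3$,
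\[
\dot x\ge-\frac13+\frac29\cdot\frac5t>\frac{2}{3t},
\]
so that $x\ge1/3$ on $[t,1]$. The total probability of this event is at least $\tfrac12\gamma t\sqrt{\beta/20}=\beta t$, which proves the claim.

The bound passes to the decreasing limit, whose law therefore differs from $\delta_0$. In this example, Eq.~(\ref{main}) in continuous time does not determine the dynamics.

\end{document}
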